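# An $n\log n$ Threshold for Empirical Likelihood Given U-Statistic Constraints of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical likelihood that places a weight on every summand of a two-group U-statistic, when the number $q$ of constraints is an arbitrary function of the sample size $n$. Ordinary empirical likelihood ceases to exist beyond $q\approx n/2$. We prove that, with a nonlinear kernel, the U-statistic version exists up to a sharp threshold of order $n\log n$, and we determine the constant for kernels of every degree. A single formula gives the likelihood ratio to first order in all dimensions. It reveals a second sharp transition, at order $n/\log n$, where the quadratic approximation behind the weighted $\chi^2$ limit fails. The results require neither exchangeability of the groups nor independent coordinates. For the Wilcoxon-Mann-Whitney kernel with equal groups from one distribution and independent endpoints, the transitions occur at $9n/(8\log n)$ and $(n/2)\log n$.

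## 1. Introduction

In this paper we determine how many constraints an empirical likelihood (EL) can carry when its summands are the dependent kernel values of a U-statistic. We also evaluate the EL ratio over the entire range in which it exists.

The EL ratio [1] is positive only if the hypothesized parameter lies in the convex hull of the summands. For $n$ independent summands with a common density in $\mathbb R^q$, the probability of this event tends to zero when $q/n$ stays above $1/2$ [2,3]. Tsao [4] pointed out that such hull probabilities limit the coverage of EL regions under any calibration. The theory of unmodified EL in growing dimension [5-7] works below this barrier. The jackknife EL for U-statistics [8] has $n$ pseudo-values, whose hull has no interior when $q\ge n$. It has been extended to slowly growing dimension [9] and combined with sparsity penalties [10].

Yu, Yang, Vexler and Hutson [11] proposed instead to weight all $N$ kernel values of a two-group U-statistic; a one-sample version appears in [12]. They obtained a weighted $\chi^2$ limit for fixed $q$, and they suggested that the accuracy of the method comes partly from $N$ being much larger than $n$. Since the $N$ summands are built from only $n$ observations, it is not clear whether they should count as $n$ points or as $N$.

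We show that they support on the order of $n\log n$ constraints, whatever the degree of the kernel. Up to a threshold of order $n/\log n$, the log-likelihood ratio is equivalent to the quadratic form of [11]. Above that threshold it is strictly smaller. At order $n\log n$, a positive share of the weight moves onto a vanishing fraction of the summands, and the EL ceases to exist when this share reaches one. We know of no earlier result on this EL in dimensions near or above $n$.

The closest geometric results concern independent points. The hull of $N$ Gaussian points has inradius of order $\sqrt{\log(N/q)}$ [13]; see [14] for general distributions and [15] for sharp constants. Degenerate EL weights under a false hypothesis are studied in [16]. Our proofs borrow the approximate normality and linearity of high-dimensional projections [17,18], the correction of a vector by truncating its large coefficients [19], and the strength of a network [20]. The optimization that determines our constant resembles the one for nonhierarchical random energy models [21].

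Section 2 states the general theorems. Section 3 specializes them to familiar tests and derives consequences for the Type I error. Section 4 concludes, and the Appendix contains the proofs.

## 2. Main Results

Consider two independent random samples of sizes $n_1$ and $n_2$, pooled as $Z_1,\dots,Z_n$. A set of labels has *type* $c=(c_1,c_2)$ if it contains $c_k$ labels from group $k$. Write $|c|=c_1+c_2$ and $\binom tc=\binom{t_1}{c_1}\binom{t_2}{c_2}$, and order types coordinatewise.

Let $h$ be an $\mathbb R^q$-valued kernel of fixed degree $m=(m_1,m_2)$, symmetric within groups, with $d=|m|\ge2$. The choice $m_2=0$ gives the one-sample problem. The dimension, the kernel and both distributions may depend on $n$. We work under $H_0:Eh=\theta_0$.

Let $S$ be the collection of the $N$ label sets of type $m$. Put $\psi_I=h(Z_I)-\theta_0$ for $I\in S$, and $U=N^{-1}\sum_I\psi_I$. The EL ratio of [11] is
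$$R=\max\Big\{\prod_{I\in S}Nw_I:\ w_I\ge0,\ \sum_I w_I=1,\ \sum_I w_I\psi_I=0\Big\},\qquad l=-2\log R. \tag{1}$$
We set $R=0$ if the origin is outside the convex hull $\mathcal K$ of the $\psi_I$.

Write the Hoeffding decomposition as $\psi_I=\sum_{\emptyset\ne\alpha\subseteq I}h_\alpha$, and let $H_c$ be the covariance matrix of $h_\alpha$ for $\alpha$ of type $c$. Put
$$H=\operatorname{Cov}\psi_I=\sum_c\binom mcH_c,\qquad A=\sum_{|c|=1}\binom mcH_c,\qquad\Sigma=\operatorname{Cov}U.$$
We assume that $H$ is invertible and that the following conditions hold with constants independent of $n$. Here $\|\cdot\|_p$ is the $L^p$ norm and $\|\cdot\|_F$ is the Frobenius norm.

**(C1)** For every $p<\infty$, all $I,J\in S$ and every matrix $M$,
$$\|\psi_I^TM\psi_J-E\psi_I^TM\psi_J\|_p\le K_p\|H^{1/2}MH^{1/2}\|_F.$$

**(C2)** For some $\kappa>0$, $\min(n_1,n_2)\ge\kappa n$ and $\kappa H\preceq A\preceq(1-\kappa)H$.

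Condition (C1) is the usual concentration of quadratic forms. Condition (C2) says that the kernel is neither degenerate nor additive. Both are verified for standard kernels in Section 3.1.

Let $\mathcal P$ be the polytope of nonnegative vectors $x=(x_c)_{c\le m,\,|c|\ge2}$ satisfying
$$\sum_{c\le t,\ |c|\ge2}\binom tcx_c\le|t|-1\qquad\text{for all }t\le m\text{ with }|t|\ge2. \tag{2}$$
Define the norm
$$\|\nu\|_*=\max_{x\in\mathcal P}\sum_{|c|\ge2}\binom mc\big(x_c\,\nu^TH_c\nu\big)^{1/2}, \tag{3}$$
and, with $L=2\log n$, let
$$T_n=\max\Big\{\nu^TU-\tfrac12\nu^TH\nu:\ \|\nu\|_*\le L^{-1/2}\Big\}. \tag{4}$$
Like Huber's loss, $T_n$ is quadratic for small $U$ and grows linearly for large $U$.

*Theorem 1: Assume (C1) and (C2), and let $q=q_n$ be any sequence. Under $H_0$,*
$$1-R^{1/N}=(1+o_p(1))\min(1,T_n). \tag{5}$$
*Moreover, for every $\epsilon>0$,*
$$\Pr(T_n\le1-\epsilon,\ 0\notin\operatorname{int}\mathcal K)\to0,\qquad\Pr(T_n\ge1+\epsilon,\ 0\in\mathcal K)\to0. \tag{6}$$

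If $q=o(n/\log n)$, the restriction in (4) is inactive, and (5) gives $l/N=(1+o_p(1))U^TH^{-1}U$. For fixed $q$ this is the weighted $\chi^2$ approximation of [11]. If $q\gg n/\log n$, then $T_n$ has order $\{q/(n\log n)\}^{1/2}$, so (6) places the existence threshold at order $n\log n$.

Informally, (2) arises as follows. The variables $\nu^Th_\alpha$ behave like independent normal variables. A pattern in which those of type $c$ equal $\sqrt{x_cL}$ standard deviations occurs on about $n^{|t|-\sum_c\binom tcx_c}$ sets of type $t$. If this count is much smaller than $n$ for some $t$, a negligible change of $\nu$ removes every occurrence. Only the patterns in $\mathcal P$ therefore restrict the Lagrange multiplier.

The next result describes the weights at the scale $n\log n$.

*Theorem 2: Under the assumptions of Theorem 1, suppose that $T_n\to t\in(0,1)$ in probability. For every $\epsilon>0$, the maximizing weights in (1) satisfy $|Nw_I-(1-t)|\le\epsilon$ for all but $o_p(N)$ sets $I$.*

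Thus a share $t$ of the total weight is carried by a vanishing fraction of the summands, although $H_0$ is true.

## 3. Adaptations to Various Tests

### 3.1 Kernels for multiple endpoints

Suppose that each observation consists of $q$ endpoints, and that the $k$-th coordinate of $h$ depends only on the $k$-th endpoints. The kernels for areas under ROC curves (AUC's), for differences of correlated AUC's and for Gehan's test have this form.

*Proposition 1: Let $\min(n_1,n_2)\ge\kappa_0n$. Suppose that each coordinate of $h$ is bounded by 1, and that its linear part and the remainder of its Hoeffding decomposition both have variance at least $\kappa_0>0$. Then (C1) and (C2) hold in each of the following cases.*

*(a) Within each group, the endpoints are independent.*

*(b) Within each group, the $k$-th endpoint is a function of the $k$-th coordinate of a Gaussian vector whose correlation matrix has eigenvalues in $[\kappa_0,1/\kappa_0]$.*

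The marginal distributions and the correlation matrices may differ between the groups.

### 3.2 Multivariate rank-based tests

For $m=(1,1)$ we have $\mathcal P=[0,1]$ and $\|\nu\|_*^2=\nu^TH_{1,1}\nu$. Define
$$u_n=2\log n\cdot\operatorname{tr}(H^{-1}H_{1,1}H^{-1}\Sigma),\qquad t_n=\left\{\frac{\operatorname{tr}(H_{1,1}^{-1}\Sigma)}{2\log n}\right\}^{1/2}.$$

*Corollary 1: Let $m=(1,1)$ in Theorem 1.*

*(a) If $\limsup u_n\le1$, then $l/N=(1+o_p(1))U^TH^{-1}U$.*

*(b) If $\liminf u_n>1$ and $\limsup t_n<1$, then for some $\delta>0$, with probability tending to one, $0\in\operatorname{int}\mathcal K$ and $l/N\le(1-\delta)U^TH^{-1}U$. If also $u_n\to\infty$, then $l/N=-(2+o_p(1))\log(1-t_n)$.*

*(c) If $\liminf t_n>1$, then $\Pr(0\in\mathcal K)\to0$.*

For independent endpoints with common Hoeffding variances $\sigma^2_{1,0},\sigma^2_{0,1},\sigma^2_{1,1}$, we obtain $t_n^2\sim q/q^*$, where
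$$q^*=\frac{2\sigma_{1,1}^2\log n}{\sigma_{1,0}^2/n_1+\sigma_{0,1}^2/n_2}. \tag{7}$$
For the Wilcoxon-Mann-Whitney kernel with a common continuous distribution, all three variances are $1/12$. With $n_1=n_2$, the two thresholds are then $9n/(8\log n)$ and $q^*=(n/2)\log n$.

### 3.3 Type I error

The test of [11] compares $l/N$ with a quantile of $\sum_kc_k\chi^2_{1k}$, where the $c_k$ are the eigenvalues of $H^{-1}\Sigma$. In practice, $H$ is replaced by $\hat H=N^{-1}\sum_I\psi_I\psi_I^T$ and $\Sigma$ by $\hat V=S_{10}/n_1+S_{01}/n_2$. Here $S_{10}$ and $S_{01}$ are the sample covariance matrices of the row means and the column means of the array $(\psi_{ij})$.

*Corollary 2: In the setting of Corollary 1, fix a nominal level in $(0,1)$.*

*(a) With the eigenvalues of $H^{-1}\Sigma$, the Type I error tends to 0 in case (b) of Corollary 1 and to 1 in case (c).*

*(b) Suppose that $t_n\to t\in(0,1)$, and that $\operatorname{tr}(H^{-1}H_{1,0})$ and $\operatorname{tr}(H^{-1}H_{0,1})$ both have order $q$. With the eigenvalues of $\hat H^{-1}\hat V$, the Type I error tends to 0 if $t<1-e^{-1}$ and to 1 if $t>1-e^{-1}$.*

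For the Wilcoxon-Mann-Whitney example, the size of the implemented test thus jumps from 0 to 1 at $(1-e^{-1})^2q^*\approx0.40\,q^*$.

### 3.4 Kernels of higher degree

In the one-sample case, $\binom tc/(t-1)$ is nondecreasing in $t$ for $c\ge2$, so only the inequality $t=d$ in (2) matters. The Cauchy-Schwarz inequality gives $\|\nu\|_*^2=(d-1)\nu^T(H-A)\nu$. The existence threshold is therefore
$$\operatorname{tr}\{(H-A)^{-1}\Sigma\}=2(d-1)\log n.$$
With two groups, the other inequalities in (2) can be active. For a difference of two one-sample kernels of degree two, such as a difference of Kendall's correlations, $\|\nu\|_*=(\nu^TH_{2,0}\nu)^{1/2}+(\nu^TH_{0,2}\nu)^{1/2}$.

## 4. Concluding Remarks

Weighting every kernel value extends the reach of EL by a logarithmic factor, without penalties or artificial observations. The gain comes from the nonlinear part of the kernel. For an additive kernel, $\mathcal K$ has dimension less than $n$.

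The additional summands do not speed up the convergence of the Lagrange multiplier $\lambda^*$. Since $l/(2N)\le\lambda^{*T}U$, Theorem 1 shows that $\lambda^*$ has order at least $n^{-1/2}$ in a fixed model. This corrects the rate $N^{-1/2}$ stated in [11].

Our results are first-order statements. They do not give critical values of exact asymptotic size when $q$ grows, and we have not assessed their accuracy at moderate $n$.

## Appendix

**Notation and basic estimates.** Replacing $h$ by $H^{-1/2}h$ changes neither $R$ nor $T_n$. Except in the proof of Proposition 1, we therefore take $H=\mathrm{Id}$. By (C2), $\|\cdot\|_*$ is then equivalent to the Euclidean norm $\|\cdot\|$, uniformly in $n$.

Constants $C$ do not depend on $n$, "whp" means with probability tending to one, and $\operatorname{av}$ is the average over $I\in S$. A *bounded matrix* is deterministic with operator norm $O(1)$. The letters $\alpha,\beta$ denote nonempty sets of type at most $m$, and a subscript $\alpha$ on a quantity indexed by types refers to the type of $\alpha$.

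We write $\xi\prec b$ if $\|\xi\|_p\le n^{o(1)}b$ for each fixed $p$, uniformly in the labels involved. Such bounds can be multiplied. By Markov's inequality, polynomially many of them hold simultaneously whp in the form $|\xi|\le n^{o(1)}b$.

Each $h_\alpha$ is a signed sum of conditional expectations of the kernel. A bilinear form in two such conditional expectations is a conditional expectation of some $\psi_I^TM\psi_J$, as one sees by completing both label sets with distinct new labels. Hence (C1) gives
$$\|h_\alpha^TMh_\beta-1_{\alpha=\beta}\operatorname{tr}(MH_\alpha)\|_p\le C_p\|M\|_F,\qquad\|u^Th_\alpha\|_p\le C_p\|u\|, \tag{A.1}$$
where the second bound follows by taking $M=uu^T$.

For $i$ in group $k$, let $a_i=(nm_k/n_k)h_{\{i\}}$, interpreted as 0 if $m_k=0$. Put $\gamma=(nq)^{-1/2}\sum_ia_i$ and $\Gamma=q\operatorname{Cov}\gamma$, so that $\kappa\,\mathrm{Id}\preceq\Gamma\preceq C\,\mathrm{Id}$. For bounded $M$, variance calculations give
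$$U=\sqrt{q/n}\,\{\gamma+O_p(n^{-1/2})\},\qquad\gamma^TM\gamma=\operatorname{tr}(M\Gamma)/q+O_p(q^{-1/2}). \tag{A.2}$$
Vector remainders are measured in Euclidean norm. In particular, $\|\gamma\|$ is bounded away from zero in probability; for bounded $q$ this follows from the central limit theorem.

For a label set $V$ of bounded size, let $\gamma_V$ be the part of $\gamma$ contributed by $V$. Then $\|\gamma_V\|\prec n^{-1/2}$, and $\|\gamma-\gamma_V\|\prec1$ by the Marcinkiewicz-Zygmund inequality. By (A.1) and independence,
$$h_\alpha^TM\gamma_V-Eh_\alpha^TM\gamma_V\prec n^{-1/2},\qquad g_\alpha:=h_\alpha^TM\gamma-Eh_\alpha^TM\gamma\prec1. \tag{A.3}$$
Both expectations vanish if $|\alpha|\ge2$.

We use Rudelson's inequality [22] in the following standard form, obtained from symmetrization and the noncommutative Khintchine inequality. For i.i.d. positive semidefinite matrices $W_1,\dots,W_k$ of dimension at most $n^C$,
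$$E\Big\|\frac1k\sum_jW_j-EW_1\Big\|\le C\big(\sqrt{r\|EW_1\|}+r\big),\qquad r=\frac{\log n}kE\max_j\|W_j\|. \tag{A.4}$$

Call $\nu$ *admissible* if $1+\nu^T(\psi_I-U)>0$ for all $I$, and then put $\Phi(\nu)=-\operatorname{av}\log\{1+\nu^T(\psi_I-U)\}$. Feasible weights satisfy $\sum_Iw_I\{1+\nu^T(\psi_I-U)\}=1-\nu^TU$. Thus $0\notin\mathcal K$ if some admissible $\nu$ has $\nu^TU\ge1$, and the arithmetic-geometric mean inequality gives
$$R^{1/N}\le(1-\nu^TU)_+\,e^{\Phi(\nu)}. \tag{A.5}$$
If $0\in\operatorname{int}\mathcal K$, the maximizing weights satisfy $Nw_I=(1+\lambda^{*T}\psi_I)^{-1}$ [1], and equality holds in (A.5) at $\nu^*=\lambda^*/(1+\lambda^{*T}U)$.

Finally, comparison of support functions shows that
$$\inf_{\|u\|=1}\operatorname{av}|u^T(\psi_I-U)|\ge2r\quad\Longrightarrow\quad\{y:\|y-U\|\le r\}\subseteq\mathcal K. \tag{A.6}$$

**Lemmas 1-5 all assume that $q=n^{1+o(1)}$.** The first is a normal approximation that remains useful far in the tails.

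**Lemma 1.** *Let $V$ have bounded size. For $\alpha$ in a family of distinct subsets of $V$, define $g_\alpha$ by (A.3) with a bounded matrix $M_\alpha$, and put $g=(g_\alpha)$. Let $G$ have independent $N(0,v_\alpha)$ coordinates, where $v_\alpha=\operatorname{tr}(M_\alpha^TH_\alpha M_\alpha\Gamma)/q$. Suppose that smooth functions $P,F$ satisfy*
$$\tfrac12\le P(x)\le n^C(1+\|x\|)^C,\qquad|\partial^aP|+|\partial^aF|\le L^CP\quad(|a|\le7).$$
*Then $E[P(g)\mid Z_V]\prec EP(G)$, and*
$$E[F(g)\mid Z_V]-EF(G)\prec n^{-1/2}\max_{1\le|a|\le3}|E\partial^aF(G)|+n^{-1}EP(G).$$

*Proof.* We use Lindeberg's replacement method conditionally on $Z_V$. Write $g=\xi_0+\sum_{i\notin V}\xi_i$, where $\xi_0$ is the centered contribution of $\gamma_V$, and $\xi_i=(nq)^{-1/2}(h_\alpha^TM_\alpha a_i)_\alpha$. Write $G=G_0+\sum_{i\notin V}G_i$ with independent centered Gaussian terms, where $\operatorname{Cov}G_i$ is the unconditional covariance of $\xi_i$ and $\operatorname{Cov}G_0=O(1/n)$.

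Fix a small $\epsilon>0$. By (A.1) and (A.3), outside an event of superpolynomially small probability, the conditional law satisfies
$$\|\xi_0\|\le n^{\epsilon-1/2},\qquad\|\operatorname{Cov}\xi_i-\operatorname{Cov}G_i\|\le n^{\epsilon-3/2},\qquad\|\xi_i\|_p\le C_pn^{-1/2}\quad(i\notin V).$$
Events of such small probability are negligible because of the upper and lower bounds on $P$.

Replace the $G_i$ by the $\xi_i$ one at a time. Let $\Xi_i$ be the sum of the other terms at step $i$. Since $\log P$ is $L^C$-Lipschitz, adding any fraction of $\xi_i$ or $G_i$ multiplies $P$ by at most 2, apart from another negligible event. If a function $\Psi$ and its derivatives through order four are bounded by $L^CP$, Taylor's formula therefore gives
$$|E\Psi(\Xi_i+\xi_i)-E\Psi(\Xi_i+G_i)|\le n^{3\epsilon}\omega_i\Big\{n^{-1/2}\max_{1\le|a|\le3}|E\partial^a\Psi(\Xi_i)|+n^{-1}EP(\Xi_i)\Big\},$$
$$|E\Psi(\Xi_i+G_i)-E\Psi(\Xi_i)|\le n^{\epsilon-1/2}EP(\Xi_i).$$
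Here $\omega_0=1$, and $\omega_i=1/n$ otherwise.

Apply these bounds three times. The choice $\Psi=P$ shows that $EP(g)$ and all $EP(\Xi_i)$ are at most $2EP(G)$. The choice $\Psi=\partial^aF$ with $|a|\le3$ then gives $|E\partial^aF(\Xi_i)-E\partial^aF(G)|\le n^{4\epsilon-1/2}EP(G)$. Substitute this into the first bound with $\Psi=F$ and sum over $i$. As $\epsilon$ is arbitrary, the lemma follows. ∎

The next two lemmas produce points of $\mathcal K$.

**Lemma 2.** *Let $M_c$, $|c|\ge2$, be bounded matrices such that $v=(\operatorname{tr}(M_c^TH_cM_c\Gamma)/q)_c\in(1-\epsilon)\mathcal P$ for a fixed $\epsilon>0$. Put $K=\sum_{|c|\ge2}\binom mcH_cM_c$. For some $\delta>0$, $\mathcal K$ contains a point $U-\sqrt L\,K\gamma+O_p(n^{-\delta})$.*

*Proof.* In this proof $|\alpha|\ge2$ throughout. Let $\tau=2^d/\epsilon$ and
$$f_\alpha(y)=(1+\tau v_\alpha)^{1/2}\exp\{-(1+\tau v_\alpha)(\sqrt L\,y+Lv_\alpha/2)-\tau y^2/2\}.$$
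Gaussian integration gives
$$Ef_\alpha(G_\alpha)=1,\qquad Ef_\alpha'(G_\alpha)=-\sqrt L,\qquad Ef_\alpha(G_\alpha)^2\le Cn^{v_\alpha+1/(2\tau)}.$$
Also $f_\alpha\le n^C$, and its derivatives through order seven are bounded by $L^C(1+f_\alpha)$. Define
$$W_I=\prod_{\alpha\subseteq I}f_\alpha(g_\alpha),\qquad r_I=W_I-1+\sqrt L\sum_{\alpha\subseteq I}g_\alpha.$$
Under the Gaussian law, $r_I$ and its first derivatives have mean zero.

Apply Lemma 1 with $V=I\cup J$, $F=r_Ir_J$ and $P=P_IP_J$, where $P_I=\prod_{\alpha\subseteq I}\{1+g_\alpha^2+f_\alpha(g_\alpha)\}$. Let $j=|I\cap J|$. If $j\le1$, the two factors involve different coordinates. Then $EP(G)=O(1)$, and $E\partial^aF(G)=0$ for $|a|\le3$, because one factor is differentiated at most once. If $j\ge2$, then (2) gives $EP(G)\le Cn^{j-1-\epsilon/2}$. Hence
$$E[r_Ir_J\mid Z_V]\prec\begin{cases}n^{-1},&j\le1,\\ n^{j-1-\epsilon/2},&j\ge2.\end{cases}$$
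The fraction of pairs with overlap $j$ is $O(n^{-j})$. Moreover, $\psi_I^T\psi_J\prec\sqrt n$ for $j=0$, and $\psi_I^T\psi_J\prec n$ always. It follows that
$$E\|\operatorname{av}r_I\psi_I\|^2+E(\operatorname{av}r_I)^2\le n^{-\epsilon/2+o(1)}. \tag{A.7}$$

For the linear term, let $b_I=\sum_{\alpha\subseteq I}M_\alpha^Th_\alpha$ and $D_I=\psi_Ib_I^T-K$, so that $ED_I=0$. With $\Gamma'=q\operatorname{Cov}(\gamma-\gamma_V)$,
$$E[(D_I\gamma)^TD_J\gamma\mid Z_V]=(D_I\gamma_V)^TD_J\gamma_V+\operatorname{tr}(D_I^TD_J\Gamma')/q.$$
Since $b_I^T\gamma_V\prec n^{-1/2}$, the first term is $\prec n^{-1/2}$ for $j=0$ and $\prec1$ otherwise. The second term has mean zero for $j=0$. In general it equals $(\psi_I^T\psi_J)(b_J^T\Gamma'b_I)/q$ plus a term $\prec1$. It is therefore $\prec\sqrt n$ for $j=1$ and $\prec n$ for $j\ge2$. Summing over pairs gives $E\|\operatorname{av}D_I\gamma\|^2\le n^{-1/2+o(1)}$. Also $\|\operatorname{av}b_I\|=O_p(\sqrt q/n)$.

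Together with (A.7), these bounds give
$$\operatorname{av}W_I\psi_I=U-\sqrt LK\gamma+O_p(n^{-2\delta}),\qquad\operatorname{av}W_I=1+O_p(n^{-2\delta})$$
for some $\delta>0$. Weights proportional to $W_I$ yield the required point. ∎

**Lemma 3.** *For every $\delta>0$, whp $\mathcal K$ contains the ball of radius $n^{-\delta}$ centered at $U$.*

*Proof.* We begin with a bound for arrays. Let $\zeta_{ij}$ be a common vector function of the $i$-th member of one i.i.d. sequence and the $j$-th member of another, independent one. Both sequences have length of order $n$, and the dimension is at most $n^C$. Suppose that, for some $b\le n$,
$$\|E\zeta_{ij}\zeta_{ij}^T\|\le C,\qquad\|\zeta_{ij}\|^2\prec nb,\qquad\zeta_{ij}^T\zeta_{i'j'}\prec b\quad\text{for }(i,j)\ne(i',j').$$
The average of $\zeta_{ij}\zeta_{ij}^T$ along one row or column has norm $\prec b$, as one sees from the absolute row sums of the Gram matrix. By Jensen's inequality, so does its conditional expectation given the row variable. Apply (A.4) to the columns given the rows, and then to the rows. With a bar denoting the average over the array, this gives
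$$E\big\|\overline{\zeta\zeta^T}-E\zeta\zeta^T\big\|\le n^{o(1)}\sqrt{b/n}. \tag{A.8}$$

Now form $k\asymp n$ row bundles and $k$ column bundles, all disjoint, each containing two observations for every argument of $h$. Fix two argument positions $s<t$. Let $D_{ij}$ be the alternating sum of four kernel values, in which argument $s$ runs over its two observations in row bundle $i$, and argument $t$ over its two observations in column bundle $j$. The other arguments are fixed observations of row bundle $i$.

Only the Hoeffding components that involve both positions survive in $D_{ij}$. Thus distinct cells share no component, and $D_{ij}^TD_{i'j'}\prec\sqrt n$. Furthermore, the sum of $ED_{ij}D_{ij}^T$ over $s<t$ dominates $4(\mathrm{Id}-A)\succeq4\kappa\,\mathrm{Id}$.

Apply (A.8) to $\zeta=D$ with $b=\sqrt n$. Apply it also to $\zeta=DD^T-EDD^T\in\mathbb R^{q^2}$ with $b=n$; here $\|E\zeta\zeta^T\|\le C$ by (A.1). Whp, for all unit vectors $u$,
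$$\sum_{s<t}\overline{(u^TD)^2}\ge3\kappa,\qquad\sum_{s<t}\overline{(u^TD)^4}\le n^{\delta}.$$
Hölder's inequality then gives $\sum_{s<t}\overline{|u^TD|}\ge n^{-\delta/2}/C$ for all unit $u$.

By Markov's inequality, whp this last event holds for at least half of the relabelings within groups. The average of its left side over all relabelings is at most $4\binom d2\operatorname{av}|u^T(\psi_I-U)|$. The lemma follows from (A.6). ∎

The next lemma produces admissible vectors.

**Lemma 4.** *Let $M$ be bounded, $u=M\gamma$ and $\epsilon>0$. There is $\tilde u=u+o_p(1)$ such that $y_I=\tilde u^T(\psi_I-U)$ satisfies*
$$\operatorname{av}y_I^2=\|u\|^2+o_p(1),\qquad\operatorname{av}y_I^4=O_p(1),\qquad\max_I|y_I|\le\sqrt L(\|u\|_*+\epsilon)\ \text{ whp}.$$

*Proof.* Use $g_\alpha$ and $v_\alpha$ from Lemma 1 with all $M_\alpha=M$. Fix a small $\eta>0$ and put $e_\alpha=g_\alpha^2/\{L\max(v_\alpha,\eta^2)\}$. For a bounded family of distinct sets and fixed $x>0$,
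$$\Pr\Big(\sum_\alpha e_\alpha\ge x\Big)\le n^{-x+o(1)}. \tag{A.9}$$
To see this, apply Lemma 1 and Markov's inequality to $P=(n^{-x}+n^{-(1-\delta)\sum e_\alpha})^{-1}$, for which $EP(G)=O(1)$, and let $\delta\downarrow0$. In particular, whp all $e_\alpha\le d+1$.

*Step 1: locating the large values.* Let $V$ have type at most $m$ and $|V|\ge2$. For a partition $\pi$ of $V$, let $e(\pi)$ be the sum of $e_\alpha$ over those $\alpha\subseteq V$ that lie in no single block. Define
$$s(V)=\min_{|\pi|\ge2}\frac{e(\pi)}{|\pi|-1},$$
and call $V$ *strong* if $s(V)\ge1+\eta$. Put $s_\alpha=\max_{V\supseteq\alpha}s(V)$ if $|\alpha|\ge2$, and $s_\alpha=1+e_\alpha$ if $|\alpha|=1$. Let $\mathcal B=\{\alpha:s_\alpha\ge1+\eta\}$. Applying (A.9) to partitions into singletons, and to single labels, gives $E|\mathcal B|\le n^{1-\eta+o(1)}$. Hence $|\mathcal B|\le n^{1-\eta/2}$ whp.

We claim that whp every label lies in only boundedly many strong sets. Add the strong sets through a given label one at a time. Each resulting union $W$ satisfies
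$$\sum_{\alpha\subseteq W,\ |\alpha|\ge2}e_\alpha\ge(1+\eta)(|W|-1).$$
This follows by induction: when $V$ is added to $W$, partition $V$ into $V\cap W$ and singletons. The right side is at least $|W|+1$ once $|W|>k_0(\eta)$. By (A.9) and a union bound, whp no set with $k_0<|W|\le k_0+d$ satisfies the inequality. Since a union grows by at most $d$ labels at each step, the claim follows.

*Step 2: removing them.* Let $\chi$ be piecewise linear, equal to 0 below $1+2\eta$ and to 1 above $1+3\eta$. Put $\phi_\alpha=g_\alpha\chi(s_\alpha)$ if $v_\alpha\ge\eta^2$, and $\phi_\alpha=0$ otherwise. In the first case $\operatorname{tr}H_\alpha\ge\eta^2q/C$. Define
$$\Delta=\sum_{\alpha:\,v_\alpha\ge\eta^2}\phi_\alpha h_\alpha/\operatorname{tr}H_\alpha,\qquad\tilde u=u-\Delta.$$

For each $\beta$, repeat the construction with $\gamma-\gamma_\beta$ in place of $\gamma$, keeping the $v_\alpha$ and using only sets disjoint from $\beta$. Call the results $\phi^\beta_\alpha$ and $\Delta^\beta$. By (A.3), whp the retained $g_\alpha$, $e_\alpha$ and $s(V)$ change by at most $n^{-1/2+o(1)}$. Therefore both $\phi$ and $\phi^\beta$ vanish outside $\mathcal B$. They differ by at most $n^{-1/2+o(1)}$, except at subsets of $\beta$ and subsets of strong sets meeting $\beta$. By Step 1 there are boundedly many exceptions. Thus whp, for all $\beta$,
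$$\sum_\alpha|\phi_\alpha-\phi_\alpha^\beta|\le n^{1/2-\eta/2+o(1)}.$$
By (A.1), this implies
$$\|\Delta-\Delta^\beta\|+|h_\beta^T(\Delta-\Delta^\beta)-\phi_\beta|\le n^{-\eta/2+o(1)}.$$
Since $\Delta^\beta$ is independent of $h_\beta$, whp $|h_\beta^T\Delta^\beta|\le n^{o(1)}\|\Delta^\beta\|$ for all $\beta$. Consequently
$$|h_\beta^T\Delta-\phi_\beta|\le n^{o(1)}(\|\Delta\|+n^{-\eta/2}). \tag{A.10}$$
Substituting (A.10) into $\|\Delta\|^2=\sum_\beta\phi_\beta h_\beta^T\Delta/\operatorname{tr}H_\beta$ gives $\|\Delta\|^2\le n^{-\eta/2+o(1)}(1+\|\Delta\|)$. Hence $\|\Delta\|\le n^{-\eta/4+o(1)}$.

By symmetry $E(u^T\psi_I)=E(u^TU)$, and (A.2) gives $\tilde u^TU=E(u^TU)+o_p(1)$. It now follows from (A.10) that, uniformly in $I$,
$$y_I=\sum_{\alpha\subseteq I}(g_\alpha-\phi_\alpha)+o_p(1). \tag{A.11}$$

*Step 3: bounding what remains.* Singletons and sets with $v_\alpha<\eta^2$ contribute at most $C\sqrt{\eta L}$ to (A.11), with $C$ independent of $\eta$. Each other term is at most $(Lv_\alpha x_\alpha)^{1/2}$ in absolute value, where $x_\alpha=e_\alpha1\{s_\alpha<1+3\eta\}$.

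Given $V\subseteq I$, choose a partition that minimizes $e(\pi)-(1+3\eta)(|\pi|-1)$, allowing the trivial partition. Every block $B$ with $|B|\ge2$ has $s(B)\ge1+3\eta$, since otherwise refining it would lower the minimum. Thus $x_\alpha=0$ inside the blocks, and
$$\sum_{\alpha\subseteq V,\ |\alpha|\ge2}x_\alpha\le e(\pi)\le(1+3\eta)(|V|-1).$$
Averaging over the $V\subseteq I$ of each type shows that the averages of the $x_\alpha$ by type form a point of $(1+3\eta)\mathcal P$. By concavity, and since $v_c=u^TH_cu+o_p(1)$,
$$\sum_{\alpha\subseteq I,\ |\alpha|\ge2}(v_\alpha x_\alpha)^{1/2}\le(1+3\eta)^{1/2}\|u\|_*+o_p(1).$$
This proves the bound on $\max_I|y_I|$ when $\eta$ is small.

Finally, the terms $\phi_\alpha$ are $O(\sqrt L)$ and affect only a fraction $O(n^{-\eta/2})$ of the sets $I$. For the moment claims we may therefore replace $y_I$ by $y_I'=\sum_{\alpha\subseteq I}g_\alpha$. Lemma 1 with polynomial $P$ and $F$ gives
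$$E(y_I')^4=O(1),\qquad E(y_I')^2=\operatorname{tr}(M^TM\Gamma)/q+o(1),$$
and $\operatorname{Cov}\{(y_I')^2,(y_J')^2\}=o(1)$ for disjoint $I,J$. Both claims follow. ∎

To use these lemmas in directions that depend on the data, we smooth the norm. Define $\|\cdot\|_\eta$ by (3) with $H_c+\eta(\mathrm{Id}-A)$ in place of $H_c$. Then
$$\|\nu\|_*\le\|\nu\|_\eta\le(1+C\sqrt\eta)\|\nu\|_*.$$
For $\nu\ne0$, the maximizing $x$ is unique by strict concavity, so $\|\cdot\|_\eta$ has a gradient $z(\nu)$. It satisfies $\nu^Tz(\nu)=\|\nu\|_\eta$ and $1/C\le\|z(\nu)\|\le C$, uniformly in $\eta\le1$.

**Lemma 5.** *Let $\epsilon>0$ and let $\eta>0$ be sufficiently small. Whp the following holds for every $\nu^\circ\ne0$ such that $\|\nu^\circ\|_\eta\le L^{-1/2}$ and $\gamma=a\nu^\circ/\|\nu^\circ\|+bz(\nu^\circ)$ for some $a,b\ge0$.*

*(i) Some admissible $\nu$ satisfies $\|\nu-\nu^\circ\|\le\epsilon\|\nu^\circ\|$ and $\Phi(\nu)\le(1+\epsilon)\|\nu^\circ\|^2/2$.*

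*(ii) Some $z'$ satisfies $\|z'-z(\nu^\circ)\|\le\epsilon$ and $U-\sqrt Lz'\in\mathcal K$. If $a=0$, then $z'$ can be taken to be a positive multiple of $U$.*

*Proof.* Let $u=\nu^\circ/\|\nu^\circ\|$, let $x$ be its maximizer, and put $t_c=[x_c/u^T\{H_c+\eta(\mathrm{Id}-A)\}u]^{1/2}$. All sums in this proof are over types with $|c|\ge2$. Differentiation gives $z(u)=Q_su$, where
$$Q_s=\sum_c\binom mcs_cH_c,\qquad s_c=t_c+\eta\sum_{c'}\binom m{c'}t_{c'}.$$
Since $1/C\le\max_ct_c\le C/\sqrt\eta$, we have $\eta/C\le s_c\le C/\sqrt\eta$ and $s_c^2u^TH_cu\le x_c+C\sqrt\eta$. Hence
$$(s_c^2u^TH_cu)_c\in(1+C\sqrt\eta)\mathcal P. \tag{A.12}$$

Whp $1/C\le\|\gamma\|\le C$, and then $1/C\le a+b\le C$. Thus $u=M\gamma$, where $M=(a\,\mathrm{Id}+bQ_s)^{-1}$ and $(a,b,s)$ lies in a fixed compact set. On this set, $M$ and $Q_s$ are bounded and Lipschitz in operator norm, uniformly in $n$. Choose a sufficiently fine finite net, in which points with $a=0$ are approximated by points with $a=0$.

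For (i), apply Lemma 4, with small tolerance, at every net point. Let $\tilde u$ be the vector for the approximating point, and take $\nu=(1-\epsilon/2)\|\nu^\circ\|\tilde u$. Then $\max_I|\nu^T(\psi_I-U)|\le1-\epsilon/4$. On this range, $y-\log(1+y)\le y^2/2+C_\epsilon|y|^3$. The moment bounds of Lemma 4, together with $\|\nu^\circ\|\le CL^{-1/2}$, give (i).

For (ii), let $\epsilon'=\epsilon/C$ with $C$ large. Apply Lemma 2 with $M_c=(1-\epsilon')s_cM$ at each net point for which $v\in(1-\epsilon')\mathcal P$. By (A.2) and (A.12), whp the approximating point is among these. The resulting vector $K\gamma=(1-\epsilon')Q_sM\gamma$ is within $\epsilon/2$ of $z(u)$.

If $a=0$, then $K$ is a positive multiple of the identity. By (A.2), the point obtained is then $U-\sqrt Lz''+O_p(n^{-\delta})$ for some $\delta>0$, with $z''$ a positive multiple of $U$. We cancel the remainder by mixing this point with a point of the ball of radius $n^{-\delta/2}$ from Lemma 3, giving the latter weight $n^{-\delta/4}$. ∎

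*Proof of Theorem 1.*

By passing to subsequences, it suffices to treat the four cases below. Fix a small $\epsilon>0$ and take $\eta\le\epsilon^2$ as in Lemma 5. Assertions hold whp, and the constants in $O(\epsilon)$ do not depend on $\epsilon$.

*Case 1: $q\ge n^{1+\delta}$ for some $\delta>0$.* By (A.3), $\gamma^T\psi_I\ge\kappa\sqrt{q/n}-n^{o(1)}>0$ for all $I$. Thus $0\notin\mathcal K$. Also $T_n\to\infty$ in probability, so (5) and (6) hold.

*Case 2: $q=n^{1+o(1)}$ and $qL/n\to\infty$.* Let $\nu^\circ$ maximize $\nu^T\gamma$ subject to $\|\nu\|_\eta\le L^{-1/2}$. Lemma 5 applies with $a=0$. We have
$$\nu^{\circ T}U\asymp\|\nu^\circ\|\|U\|\asymp\sqrt{q/(nL)}\gg1/L.$$
The quadratic term in (4) is $O(1/L)$, so $T_n=(1+O(\epsilon))\nu^{\circ T}U$.

Lemma 5(i) gives an admissible $\nu$ with $\nu^TU=(1+O(\epsilon))T_n$ and $\Phi(\nu)=O(1/L)$. Hence $0\notin\mathcal K$ if $T_n\ge1+C\epsilon$, and (A.5) yields
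$$1-R^{1/N}\ge(1-C\epsilon)\min(1,T_n).$$

In Lemma 5(ii), write $\sqrt Lz'=U/\rho$. Taking the inner product with $\nu^\circ$ gives $\rho=(1+O(\epsilon))T_n$. Let $w'$ be weights with mean $(1-1/\rho)U$. If $\rho<1$, the weights
$$w''_I=(1-\rho)/N+\rho w'_I \tag{A.13}$$
have mean zero, so $R^{1/N}\ge1-\rho$. In this case $0\in\operatorname{int}\mathcal K$, because $U$ is an interior point by Lemma 3. Thus $1-R^{1/N}\le\min(1,\rho)$ in every case, which completes Case 2.

In the remaining two cases $q=o(n)$, so $\|U\|$ and $T_n$ tend to zero in probability. We must show that $0\in\operatorname{int}\mathcal K$ and that $\Lambda=l/(2N)$ equals $(1+o_p(1))T_n$. For a sufficiently large constant $D=D(\epsilon)$,
$$\inf_{\|u\|=1}\operatorname{av}\min\{[u^T(\psi_I-U)]^2,D^2\}\ge1-\epsilon. \tag{A.14}$$
Indeed, $E\min\{(u^T\psi_I)^2,D^2\}\ge1-C/D^2$. A U-statistic is an average, over relabelings, of means of order $n$ independent terms. Symmetrization and contraction [23] therefore bound the expected uniform deviation by $CD\sqrt{q/n}$. Centering at $U$ costs at most $2D\|U\|$.

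By (A.14) and (A.6), $\mathcal K$ contains the ball of radius $1/(4D)$ about $U$. Hence $0\in\operatorname{int}\mathcal K$ and $\|\nu^*\|\le4D$. Since $y-\log(1+y)\ge y^2/\{2(1+|y|)\}$, equality in (A.5) gives
$$0\le\Lambda\le-\log(1-\nu^{*T}U)-\frac{(1-\epsilon)\|\nu^*\|^2}{2(1+D\|\nu^*\|)}.$$
This implies first that $\|\nu^*\|=o_p(1)$, and then that $\|\nu^*\|\le3\|U\|$. Therefore
$$\Lambda\le\nu^{*T}U-\tfrac12\|\nu^*\|^2+C\epsilon\|U\|^2. \tag{A.15}$$
Put $U_1=\sqrt{q/n}\,\gamma=U+o_p(\|U\|)$.

*Case 3: $q\le n^{1-\delta}$ for some $\delta>0$.* Here $T_n=\|U\|^2/2$, so (A.15) gives the upper bound. By (A.3), $\max_I|U_1^T(\psi_I-U)|=o_p(1)$. By (A.4), averaged over relabelings, $\|\operatorname{av}\psi_I\psi_I^T-\mathrm{Id}\|=o_p(1)$. Thus $U_1$ is admissible and $\Phi(U_1)\le(1+o_p(1))\|U\|^2/2$. The lower bound follows from (A.5).

*Case 4: $q=n^{1+o(1)}$ and $q=O(n/L)$.* Here $T_n\asymp\|U\|^2$. Let $\nu^\circ$ solve (4) with $U_1$ and $\|\cdot\|_\eta$ in place of $U$ and $\|\cdot\|_*$. These replacements change the maximum by $O(\epsilon)\|U\|^2$. The optimality conditions give some $\rho\ge0$ with
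$$U_1=\nu^\circ+\rho\sqrt L\,z(\nu^\circ),\qquad T_n=\tfrac12\|\nu^\circ\|^2+\rho+O(\epsilon)\|U\|^2.$$
Both $\|\nu^\circ\|$ and $\rho\sqrt L$ are $O(\|U\|)$. Lemma 5(i) and (A.5) give $\Lambda\ge T_n-C\epsilon\|U\|^2$.

Since $\nu^*$ is admissible, the vector in Lemma 5(ii) satisfies $\sqrt L\,\nu^{*T}z'\le1$. Therefore (A.15) gives
$$\Lambda\le\nu^{*T}\nu^\circ-\tfrac12\|\nu^*\|^2+\rho+C\epsilon\|U\|^2\le T_n+C\epsilon\|U\|^2.$$
As $\epsilon$ is arbitrary, the theorem is proved. ∎

*Proof of Theorem 2.*

We are in Case 2 above. The maximizing weights $w$ and the weights (A.13) satisfy
$$\sum_Iw_I''/(Nw_I)=\sum_Iw''_I(1+\lambda^{*T}\psi_I)=1.$$
Put $y_I=(1-t)/(Nw_I)$. Whp, $\operatorname{av}y_I\le(1-t)/(1-\rho)=1+O(\epsilon)$. By Theorem 1, $\operatorname{av}\log y_I=o_p(1)$. Since $\epsilon$ is arbitrary, $\operatorname{av}(y_I-1-\log y_I)=o_p(1)$. The function $y-1-\log y$ is nonnegative and bounded away from zero outside any neighborhood of 1, which proves the theorem. ∎

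*Proof of Proposition 1.*

In case (a), each $H_c$ is diagonal. In case (b), expand the coordinates of $h_\alpha$ in Hermite polynomials. This writes $H_c$ as a sum of matrices $D\Omega D$, where $D$ is diagonal and $\Omega$ is a nonempty Hadamard product of copies of the two correlation matrices. By the Schur product theorem, the spectrum of $\Omega$ lies in $[\kappa_0,1/\kappa_0]$. Thus
$$\kappa_0\operatorname{diag}H_c\preceq H_c\preceq\kappa_0^{-1}\operatorname{diag}H_c.$$
In both cases the spectra of $A$ and $H-A$ lie in $[1/C,C]$, which gives (C2).

For (C1) we use Theorem 2.3 of Adamczak [24]. It implies that $\|\xi^TM\xi-E\xi^TM\xi\|_p\le C_p\|M\|_F$ for a centered vector $\xi$, provided that every convex 1-Lipschitz function $\varphi$ of $\xi$ satisfies $\Pr(|\varphi-E\varphi|\ge y)\le2e^{-y^2/C}$. Take $\xi=(\psi_I,\psi_J)$. In case (a), $\xi$ consists of independent bounded blocks of length two, so the hypothesis follows from Talagrand's convex distance inequality [25].

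In case (b), write the underlying standardized Gaussian array as $\sqrt{\kappa_0}\,W+V$, where $W$ has independent standard normal entries and $V$ is an independent Gaussian array. Given $V$, case (a) applies. The gradient of $E[\varphi\mid V]$ is $\kappa_0^{-1/2}\operatorname{Cov}(\varphi,W\mid V)$, whose norm is at most $\{\operatorname{Var}(\varphi\mid V)/\kappa_0\}^{1/2}\le C$. Gaussian concentration for $E[\varphi\mid V]$ completes the proof. ∎

*Proof of Corollary 1.*

For bounded $q$, the restriction in (4) is inactive whp. For $q\to\infty$, (A.2) gives
$$L\|U\|_*^2=(1+o_p(1))u_n,\qquad U^TH_{1,1}^{-1}U/L=(1+o_p(1))t_n^2.$$
Now $2T_n$ equals $\|U\|^2$ minus the squared distance from $U$ to $\{\nu:\|\nu\|_*\le L^{-1/2}\}$. This distance is $o_p(\|U\|)$ if $\limsup u_n\le1$, and whp at least $\|U\|/C$ if $\liminf u_n>1$. If $u_n$ is bounded, then $T_n=o_p(1)$. If $u_n\to\infty$, the quadratic term in (4) is negligible, so $T_n=(1+o_p(1))t_n=o_p(\|U\|^2)$. Theorem 1, applied along subsequences, gives all three parts. ∎

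*Proof of Corollary 2.*

In part (a), $q\to\infty$ and the $c_k$ are of equal order. The critical value is therefore $(1+o(1))\operatorname{tr}\Sigma=(1+o_p(1))\|U\|^2$, and Corollary 1 applies.

For part (b), let $B$ be the $q\times n$ matrix whose columns are the centered row means divided by $\sqrt{n_1}$ and the centered column means divided by $\sqrt{n_2}$. The two-way analysis of variance gives
$$\hat H=UU^T+BB^T+\hat H_{1,1},\qquad\hat V=BDB^T.$$
Here $D$ is diagonal with entry $1/(n_k-1)$ for each label in group $k$, and $0\preceq\hat H_{1,1}\preceq\operatorname{av}h_Ih_I^T$. Whp $\|\hat H_{1,1}\|\le2$ by (A.8), and $\hat H$ is invertible by Lemma 3.

Let $B_0$ have columns $h_{\{i\}}/\sqrt{n_k}$. The matrix $B-B_0$ is the sum of a matrix of rank at most two and a matrix of squared Frobenius norm $O_p(q/n)$. The mean of $B_0^TB_0$ is diagonal with entries of order $q/n$, and (A.1) gives $E\|B_0^TB_0-EB_0^TB_0\|_F^2\le Cq$. Since $q/n\to\infty$, it follows that $n-o_p(n)$ eigenvalues of $BB^T$ are at least $q/(Cn)$.

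On the part of their eigenspace orthogonal to $U$, the ratio $x^TBB^Tx/x^T\hat Hx$ is $1-o(1)$. By the min-max principle, $\Pi=B^T\hat H^{-1}B$ has trace $n-o_p(n)$. Also $0\preceq\Pi\preceq\mathrm{Id}$. Hence the eigenvalues of $\hat H^{-1}\hat V$ are $O(1/n)$, and their sum is $\operatorname{tr}(D\Pi)=2+o_p(1)$.

The critical value therefore tends to 2 in probability, while $l/N\to-2\log(1-t)$. The latter limit exceeds 2 exactly when $t>1-e^{-1}$. ∎

## References

1. Owen AB. *Empirical Likelihood*. Chapman & Hall/CRC, 2001.
2. Wendel JG. A problem in geometric probability. *Mathematica Scandinavica* 1962; 11.
3. Wagner U, Welzl E. A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry* 2001; 26.
4. Tsao M. Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Annals of Statistics* 2004; 32.
5. Hjort NL, McKeague IW, Van Keilegom I. Extending the scope of empirical likelihood. *Annals of Statistics* 2009; 37.
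6. Chen SX, Peng L, Qin YL. Effects of data dimension on empirical likelihood. *Biometrika* 2009; 96.
7. An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418, 2026.
8. Jing BY, Yuan J, Zhou W. Jackknife empirical likelihood. *Journal of the American Statistical Association* 2009; 104.
9. Peng H, Tan F. Jackknife empirical likelihood goodness-of-fit tests for U-statistics based general estimating equations. *Bernoulli* 2018; 24.
10. Li Z, Xu J, Zhao N, Zhou W. Penalized jackknife empirical likelihood in high dimensions. *Statistica Sinica* 2023; 33.
11. Yu J, Yang L, Vexler A, Hutson AD. A generalized empirical likelihood approach for two-group comparisons given a U-statistic constraint. arXiv:1505.00252, 2015.
12. Yuan A, He W, Wang B, Qin G. U-statistic with side information. *Journal of Multivariate Analysis* 2012; 111.
13. Gluskin ED. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 1989; 64.
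14. Hayakawa S, Lyons T, Oberhauser H. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.
15. Montanari A, Zhong Y, Zhou K. Tractability from overparametrization: the example of the negative perceptron. *Probability Theory and Related Fields* 2024; 188.
16. Ghosh S, Chaudhuri S. Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396, 2019.
17. Diaconis P, Freedman D. Asymptotics of graphical projection pursuit. *Annals of Statistics* 1984; 12.
18. Hall P, Li KC. On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics* 1993; 21.
19. Lyubarskii Y, Vershynin R. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory* 2010; 56.
20. Cunningham WH. Optimal attack and reinforcement of a network. *Journal of the ACM* 1985; 32.
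21. Bolthausen E, Kistler N. On a nonhierarchical version of the generalized random energy model. *Annals of Applied Probability* 2006; 16.
22. Rudelson M. Random vectors in the isotropic position. *Journal of Functional Analysis* 1999; 164.
23. Ledoux M, Talagrand M. *Probability in Banach Spaces*. Springer, 1991.
24. Adamczak R. A note on the Hanson-Wright inequality for random vectors with dependencies. *Electronic Communications in Probability* 2015; 20.
25. Talagrand M. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 1995; 81.
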